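# A Sharp Cost Threshold for Knock-Pick Retrieval of a Single Tabletop Block

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu and Shome showed that identical cubes on a tabletop grid can be cleared optimally in polynomial time using parallel-gripper picks and directional knocks. This work determines how far that result extends when only one designated block is wanted. The blocks and primitives are unchanged. A pick costs 1 and a knock costs a fixed rational $\lambda\ge1$. Optimal retrieval is shown to be solvable in polynomial time for $\lambda<3/2$ and APX-complete for $\lambda>3/2$. At $\lambda=3/2$, a plan within an additive constant of the optimum can be found in polynomial time. Minimizing knocks alone is also APX-complete. The lower bound encodes independent set along two rays that must be emptied to reach the target. The algorithm rests on the converse: two rays always suffice, and below the threshold an optimal plan stays within boundedly many rows, columns and diagonals.

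## 1 Introduction

Order picking often calls for one item out of a packed layer. A parallel gripper needs free space on two opposite sides of that item, so other items may have to be moved first, some of them without a grasp. Lu and Shome [1] model this setting with identical cubes on a grid and two actions, *pick* and *knock*. They prove that a matching computation gives the fewest knocks needed to remove all blocks. This raises a question: *can optimal knock–pick plans still be computed efficiently when only one block is wanted?*

The answer depends on the price of a knock. Let a pick cost 1 and a knock cost $\lambda\ge1$. The value $\lambda=1$ counts the blocks moved. The value $\lambda=2$ counts actions as in [1], where each knock adds one action to the removal of its block. For clearing the table, one plan is optimal for every $\lambda$. For retrieval, *the complexity changes at $\lambda=3/2$*. Both objectives of [1], the action count and the knock count, fall on the hard side.

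The threshold has a geometric explanation. Reaching the target may require emptying two perpendicular rays. A stray block can stand in the way of one sideways knock from each ray. Removing it costs 1, and can turn one knock into a pick on each ray, which saves $2(\lambda-1)$. When $\lambda>3/2$ such trades are profitable, and choosing a compatible set of them is hard. Most of the analysis goes into showing that no other trade causes hardness at a smaller $\lambda$.

The contributions, for fixed rational $\lambda$, are:

1. APX-hardness of single-block retrieval for every $\lambda>3/2$ and for the knock count (Theorem 1);
2. an exact polynomial-time solver for $1\le\lambda<3/2$, and constant additive error at $\lambda=3/2$ (Theorem 2);
3. constant-factor approximations in all the hard cases, which complete the classification of approximability (Theorem 3).

## 2 Related Work

*Knock–Pick Planning.* The model and the notion of a face come from Lu and Shome [1]. So do the observations that every face needs a knock and that a knock destroys at most two faces. The strips in Section 4.1 are elongated versions of their two-face gadgets. Their optimality theorem concerns complete clearing, where the set of removed blocks is known in advance. In retrieval, that set is part of the optimization.

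*Object Rearrangement and Clutter Removal.* Optimal tabletop rearrangement [2] and optimal clutter removal [3] are NP-hard. Those results draw their hardness from travel costs or from overlapping start and goal poses. Neither feature is present here.

*Target Retrieval.* Planners have been developed for retrieval by relocating obstacles [4], by pushing [5], and by toppling stacks [6]. We are not aware of an earlier complexity result for retrieval in the knock–pick model.

*Assembly Sequencing.* The closest lower bound is due to Goldwasser and Motwani [7]. They remove a designated unit disk by translating disks to infinity, and show that approximating the number of removed disks within $2^{\log^{1-\gamma}n}$ is quasi-NP-hard for every $\gamma>0$. The question of accessing a single part comes from this line of work. The analogue of their objective here is $\lambda=1$, which turns out to be polynomial.

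## 3 Problem Formulation

An instance is a rectangular grid, given explicitly, with a set $B$ of occupied cells (*blocks*) and a target $t\in B$. Cells outside the grid are empty. Coordinates are chosen so that $t=(0,0)$, with $x$ increasing east and $y$ increasing north. "Above" means north of. A *face* is a fully occupied $2\times2$ square.

### 3.1 Manipulation primitives

Each action deletes one block.

**Pick feasibility.** A *horizontal pick* of $v$ requires the cells $v\pm(1,0)$ to be empty. A *vertical pick* requires $v\pm(0,1)$ to be empty. Together these are conditions (P1) and (P2) of [1].

**Knock feasibility.** For an axis direction $d$, let $\rho(v,d)=\{v+id:i\in\mathbb Z,\ i\ge0\}$. The knock $(v,d)$ requires $v$ to be the only block on its *ray* $\rho(v,d)$.

A *horizontal action* is a horizontal pick or a knock east or west. A block *obstructs* an action if it occupies a cell that the action requires to be empty. For a feasible sequence $\pi$, let $R(\pi)$ be the set of removed blocks and $k(\pi)$ the number of knocks. Write $u\prec w$ if $\pi$ removes $u$ while $w$ is present.

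**Definition 1 (Optimal KP Retrieval).** A *retrieval plan* is a feasible sequence whose last action removes $t$. With $g=\lambda-1\ge 0$, the cost of a sequence is
$$\mathrm{cost}(\pi)=|R(\pi)|+g\,k(\pi).$$
The problem $\mathrm{RET}_\lambda$ asks for a retrieval plan of minimum cost. The problem $\mathrm{RET}_\infty$ uses the cost $k(\pi)$ instead.

Three facts are used throughout. The last two are from [1].

- **(F1)** Deleting other blocks never makes an action infeasible. Sequences can therefore be concatenated, skipping blocks that are already gone.
- **(F2)** The first block removed from a face is knocked, since it has a neighbor on both axes.
- **(F3)** A knock destroys at most two faces, since the knocked block has an empty neighboring cell.

## 4 Methodology

The argument has four steps: (i) build hard instances above the threshold, (ii) extract from any plan at most two rays that give access to the target, (iii) bound the benefit of removing blocks away from those rays, and (iv) optimize over the restricted plans that remain.

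### 4.1 Strips, Plugs and the Lower Bound

**Definition 2 (Layout).** Choose *live rows* with indices at least $5$ and *live columns* with indices at most $-5$. Each of the two sets is a union of *runs* of consecutive indices, with distinct runs at distance at least 5. Place the following blocks.

- **Target gadget.** The faces $\{0,1\}^2$ and $\{-1,0\}^2$, which share $t$.
- **Strips.** The rectangle $\{1,2\}\times[i-1,j+1]$ for each run $[i,j]$ of rows, and $[i-1,j+1]\times\{-2,-1\}$ for each run $[i,j]$ of columns.
- **Plugs.** These lie in the quadrant $x\le-4$, $y\ge4$. For finite $\lambda$ they are single blocks, no two horizontally adjacent. For $\mathrm{RET}_\infty$ they are disjoint, non-adjacent faces.
- **Walls.** Call north *open* on column 1 and on the live columns. Call west *open* on row $-1$ and on the live rows. Let $\Omega$ be the bounding rectangle of the preceding blocks, enlarged by 2 on every side. For each row or column of $\Omega$ and each of its directions that is not open, fill the first $M$ cells beyond $\Omega$.

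```
 y= 7   . . . . . . . . . . . . # #
    6   . . . . . . o . . . . . # #   live row
    5   . o . . . . . . . . . . # #   live row
    4   . . . . . . . . . . . . # #
    3   . . . . . . . . . . . . . .
    2   . . . . . . . . . . . . . .
    1   . . . . . . . . . . . # # .
    0   . . . . . . . . . . # t # .
   -1   # # # . . # # # . . # # . .
   -2   # # # . . # # # . . . . . .
          ^         ^  live columns
```
*Fig. 1. A layout with three strips and two plugs (o). Walls are omitted.*

Let $f$ be the number of faces in the strips, and $\ell$ the number of strip blocks in column 1 or row $-1$. For finite $\lambda$, put $C=\ell+5+g(f+2)$. For $\mathrm{RET}_\infty$, put $C=f+2$ and read $g$ as 1 in the rest of this subsection. The wall thickness is $M=2\lceil C\rceil+3$.

A *selection* consists of a set $I$ of live rows and a set $J$ of live columns, neither containing two consecutive indices. Its value is
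$$\mathrm{val}(I,J)=g(|I|+|J|)-\#\{\text{plugs meeting a selected line}\}.$$

**Lemma 1 (Plans and selections).** *The optimal cost in a layout is $C-\max\mathrm{val}$. From any retrieval plan $\pi$ one can efficiently obtain a selection of value at least $C-\mathrm{cost}(\pi)$.*

*Proof.* Given a selection, first remove the plugs meeting selected lines. Single blocks are picked. Faces are handled starting from the open end of the line, each with one knock and three picks. Next, knock $(1,y)$ west for $y\in I$ and $(x,-1)$ north for $x\in J$.

Remove the remaining strip blocks of column 1 from north to south. Pick a block vertically if the cell below is empty, and knock it north otherwise. Treat row $-1$ symmetrically from the west. The strips initially have $f$ adjacent pairs along these two lines, and each selected line eliminates two of them. The strips therefore take $f-|I|-|J|$ knocks in all.

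Finally, knock $(1,1)$ north and $(-1,-1)$ west, and pick $(1,0)$, $(-1,0)$ and $t$. The total cost is $C-\mathrm{val}(I,J)$.

Conversely, let $\pi$ be a retrieval plan. If its cost exceeds $C$, take the empty selection. Otherwise, observe that every line of $M$ wall blocks has another beside it. By (F2) and (F3), emptying it takes at least $(M-1)/2>C$ knocks. So all knocks in $\Omega$ use open directions.

Applying (F2) to the two faces containing $t$ shows that $(1,1)$ is knocked north and $(-1,-1)$ is knocked west. Hence the $\ell$ strip blocks are removed and all $f$ strip faces are destroyed. The target has no open direction, so it is picked after two of its neighbors. Thus five blocks of the target gadget are removed.

A knock that destroys two faces of a vertical strip acts on a block with both vertical neighbors present. It must go west along a live row. Let $I$ be the set of rows of such knocks, and define $J$ symmetrically. Two such knocks in equal or consecutive lines would destroy a common face. Hence $(I,J)$ is a selection, and the strips take at least $f-|I|-|J|$ knocks. Every plug meeting a selected line loses a block, which costs at least 1 under the relevant objective. Summing gives $\mathrm{cost}(\pi)\ge C-\mathrm{val}(I,J)$. $\square$

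**Theorem 1 (Lower bound).** *$\mathrm{RET}_\lambda$ is APX-hard for every fixed rational $\lambda>3/2$ and for $\lambda=\infty$.*

*Proof.* Maximum independent set is APX-hard on cubic graphs [8]. Let $G=(V,E)$ be cubic, with independence number $\alpha\ge|V|/4$.

*Case $3/2<\lambda\le2$.* Subdivide every edge twice to obtain $G'$. Its independence number is $\alpha+|E|$, and an independent set of size $s+|E|$ in $G'$ efficiently yields one of size at least $s$ in $G$ [9]. At each original vertex, put two of its three incident edges in a class $E_1$. Put all other edges of $G'$ in $E_2$. Each class partitions the vertices of $G'$ into paths, some of them single vertices.

Give each vertex a live row so that the paths of $E_1$, in order, are the runs. Give it a live column in the same way using $E_2$. Place a plug where its row and column cross.

A vertex contributes $2g-1>0$ to the value if both its lines are selected, and $g-1\le0$ if only one is. The vertices with both lines selected are independent, and every independent set defines a selection. Hence
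$$\max\mathrm{val}=(2g-1)(\alpha+|E|).$$

*Case $2<\lambda\le\infty$.* Give each vertex of $G$ a run of one column. Give each edge a run of two rows, one per endpoint, and place an *incidence plug* where each row crosses the column of its endpoint. For $\lambda=\infty$, the plug at $(x,y)$ is $\{x,x+1\}\times\{y-1,y\}$ for the lower row and $\{x,x+1\}\times\{y,y+1\}$ for the upper row. It meets no other live line. For finite $\lambda$, add $\lceil g\rceil-1$ further plugs to each live column, in rows that are not live.

With $\beta=g-\lceil g\rceil+1\in(0,1]$,
$$\mathrm{val}(I,J)=(g-1)|I|+\beta|J|-P,$$
where $P$ counts incidence plugs whose column is selected and whose row is not.

At most one row per edge is selected. So $|I|\le|E|$, and the vertices whose column and three rows are all selected are independent. Every other selected column contributes at most $\beta-1\le0$. Conversely, given an independent set, select its columns and one row per edge, including all rows of its vertices. Hence
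$$\max\mathrm{val}=(g-1)|E|+\beta\alpha.$$

In both cases the layout has polynomial size and $C=O(|V|)=O(\alpha)$. By Lemma 1, a plan with additive error $\delta$ yields an independent set with additive error at most $\delta/(2g-1)$ or $\delta/\beta$, respectively. This is an L-reduction. $\square$

### 4.2 Two Rays Suffice

Let $K=\{-1,0,1\}^2$ and $\Delta=\{(x,y):\bigl||x|-|y|\bigr|\le1\}$, so that $K\subseteq\Delta$. The *sides* of $K$ are its intersections with the lines $x=\pm1$ and $y=\pm1$.

**Lemma 2 (Access rays).** *For every retrieval plan $\pi$, one of the following holds.*

- *(a) Picks in $\Delta$ alone retrieve $t$. Either there are at most three of them, or they all act on blocks of $R(\pi)$.*
- *(b) There is a knock $(v,d)$ in $\pi$ such that, once its ray is empty, $t$ is retrieved by picks, possibly preceded by the knock $(v-d,d)$. These actions remove only blocks of $\Delta$ that $\pi$ removes after $v$.*
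- *(c) There are one or two knocks in $\pi$, at blocks of $K$, such that, once their rays are empty, $t$ is retrieved by at most four knocks extending these rays backward and at most three picks, all in $K$. If there are two rays, they run along different sides of $K$.*

*Proof.* Suppose first that $t$ lies in a face. For each face containing $t$, consider the knock that destroys it. Once the ray of that knock is empty, two more knocks in the same direction empty its line within $K$. If one of these lines passes through $t$, that knock gives (c). Otherwise all the lines run along sides of $K$. If two opposite sides occur, emptying them makes $t$ pickable.

In the remaining case at most two sides occur. Keep one knock per side and empty these sides. Now $t$ lies in no face and, by symmetry, the side $x=1$ is empty. If $t$ has no west neighbor, it is pickable. If it has one, its vertical neighbors have no horizontal neighbors, so they can be picked, followed by $t$. This proves (c).

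Suppose next that $t$ lies in no face. If $t$ is knocked, (b) holds trivially with $v=t$. If $t$ has both neighbors on one axis, its other neighbors are pickable and (a) holds. Case (a) also holds if $t$ is initially pickable.

It remains to treat a picked target with exactly two neighbors, $d_1$ and $-d_2$, where $d_1\perp d_2$ and $d_1$ is on the axis of the pick. Define the staircase
$$t_{-1}=-d_2,\quad t_0=t,\quad t_1=d_1,\quad t_2=d_1+d_2,\quad t_3=2d_1+d_2,\ \dots$$
in $\Delta$, and put $s_i=2t_i-t_{i+1}$. For $i\ge1$, the cells $t_{i-2},t_{i-1},t_i,s_i$ form a square. By assumption $s_0,s_1\notin B$.

Let $i\ge0$ be least such that $s_i\in B$ or $t_{i+1}$ is not a block picked by $\pi$. Two adjacent blocks cannot both be picked along the axis joining them. By induction, each $t_h$ with $0\le h\le i$ is therefore picked along the axis through $s_h$ and $t_{h+1}$, and $t_i\prec\dots\prec t_0$.

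If $s_i\notin B$, then $t_i,\dots,t_0$ can be picked as soon as the cell $t_{i+1}$ is empty. Either that cell is empty initially, giving (a), or $\pi$ knocks its block before picking $t_i$, giving (b).

If $s_i\in B$, then $i\ge2$ and $s_i\prec t_i$. By (F2), $s_i$ is knocked in some direction $d$. Its neighbors $t_i$ and $t_{i-2}$ are present at that time and lie on different axes, so one of them is $s_i-d$. Knocking it in direction $d$ and picking back along the staircase gives (b). $\square$

### 4.3 Emptying the Rays

The next lemmas show that, in total, blocks removed away from the access rays save at most two knocks each. Here $O(1)$ denotes an absolute constant.

**Lemma 3 (Rays with different directions).** *Let $\pi$ be a feasible sequence. Take the ray of one of its knocks, or the rays of two of its knocks in $K$ that run along different sides and in different directions. Let $Y$ be the set of blocks that $\pi$ removes off these rays. Then the rays can be emptied, removing no other block, with at most $k(\pi)+2|Y|+O(1)$ knocks.*

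*Proof.* Consider one ray $\rho$, say pointing north from $v$. First perform the horizontal actions of $\pi$ on $\rho$ that are feasible initially. Then go down $\rho$, picking a block vertically if the cell below is empty and knocking it north otherwise.

Except possibly at $v$, each knock of the second stage corresponds to a distinct adjacent pair in $\rho$ that survives the first stage. In $\pi$, the earlier block of that pair is either knocked north or removed by an initially obstructed horizontal action. A north knock accounts for at most one pair, and a horizontal action for at most two.

Compared with $\pi$ on $\rho$, we thus add at most one knock at $v$, one per obstructed horizontal knock, and two per obstructed horizontal pick. Charge each of the latter amounts to an obstructing block, which $\pi$ must remove. At most one block per row is charged. Its charge is at most 2, and at most 1 unless it is adjacent to $\rho$.

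For two rays, concatenate the two sequences. At most one knock of $\pi$ lies on both rays.

- If the rays are perpendicular, discard the charges that either ray places within distance 1 of the line of the other. These total at most 12. A block adjacent to one ray is now charged by that ray only, and any other block receives at most $1+1$.
- If the rays point north and south, discard the charges in rows $-1,0,1$. Every other row meets at most one ray. East and west are symmetric.

In each case the remaining charges lie on $Y$ and total at most 2 per block. $\square$

Two rays in the same direction need more care. A block between them can obstruct a pick on each side, so it may pay to empty the middle column too. The following lemma lets us process three columns in horizontal slices.

**Lemma 4 (Slicing).** *Let $S$ be a set of blocks in columns $-1,0,1$ and rows at least $y$, containing every block that lies above one of its members in the same column. Let $\sigma$ be a sequence of actions removing exactly $S$, with no south knock. Let $F$ be a set of blocks in row $y$ that $\sigma$ picks vertically. Suppose $\sigma$ is feasible except that the picks of $F$ may be obstructed from below. Then $S$ alone can be removed with at most $k(\sigma)+\min(2,|F|)$ knocks.*

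*Proof.* Write $a_r,b_r,c_r$ for the cells of row $y+r$ in columns $-1,0,1$. In this proof $\prec$ is the order of $\sigma$, and statements about absent blocks are vacuous.

We make two simplifications. First, if $b_0$ is knocked horizontally and its ray contains a block of $F$, knock that block in the same direction instead of picking it. This costs one knock and shrinks $F$ by one. It respects the bound, since $b_0\notin F$ implies $|F|\le2$.

Second, an east knock of $a_r$ need not wait for $c_r$. Once $b_r$ is gone, $c_r$ has no horizontal neighbor and can be picked on the spot. The same applies to a west knock of $c_r$.

Accordingly, for $u,w\in S$, say that $u$ *waits for* $w$ if $w$ obstructs the action on $u$ and either the two are adjacent or $u$ is knocked north. Consider a chain that starts in $F$, in which each block waits for the previous one. It increases under $\prec$. Up to reflection there are two possibilities.

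- *The chain starts at $b_0$.* Then $b_1\prec b_0$. It can continue only to $a_0$, removed horizontally, and then to $a_1$, picked vertically. There it ends, since $a_0$, $a_2$ and $b_1$ all precede $a_1$.
- *The chain starts at $a_0$.* Then $a_1\prec a_0$. It can continue only to $b_0$, which is picked horizontally by the first simplification, so $c_0\prec b_0$. Next can come only $b_1$, picked vertically, so $b_2\prec b_1$. Then can come only $c_1$, and then $c_2$, picked vertically, where the chain ends. If $c_0\in F$, then $c_1\prec c_0\prec b_0$, so $c_1$ is not reached.

Let $A\supseteq F$ be the set of blocks on such chains. By this list, no block of $A$ lies above a block of $F$ in the same column.

Run $\sigma$ on $S\setminus A$, picking blocks on the spot as described. The remaining blocks of $F$ can now be knocked north. If there are three, knock the outer two and pick the middle one. Finish with $\sigma$ on the rest of $A$. $\square$

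**Lemma 5 (Rays with the same direction).** *Let $0\le g\le1/2$ and $Z=\{(x,y):|x|\le2\}$. Suppose a retrieval plan $\pi$ knocks a block of $K$ north in each of the columns $\pm1$. Then both rays can be emptied, removing only blocks of $Z$, at cost at most*
$$\mathrm{cost}(\pi)-(1-2g)\,|R(\pi)\setminus Z|+O(1).$$

*Proof.* **Preparation.** Let $y_0$ be the least $y\ge2$ such that $\pi$ knocks $(0,y)$ north, or $\infty$ if there is none. The *lane blocks* are the blocks $(\pm1,y)$ with $y\ge2$ and $(0,y)$ with $y\ge y_0$. The plan removes all of them.

No block in columns $-1,0,1$ and rows $y\ge2$ is knocked south, since $t$ or the starting block of one of the two rays is still present at its removal. In particular, no block $(0,y)$ with $2\le y<y_0$ is knocked vertically.

As long as some action of $\pi$ on a block of $Z$ is feasible, perform it and forget that block. By (F1), the remaining actions are feasible in their original order. We may thus assume:

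> $(*)$ No action of $\pi$ on a block of $Z$ is feasible initially.

Call the non-lane blocks still to be removed *extras*, and let $Y$ be their set. Then $Y\supseteq R(\pi)\setminus Z$. Let $k_L$ and $k_Y$ count the remaining knocks on lane blocks and on extras. It suffices to remove the lane blocks alone with
$$k_L+2|Y|+k_Y+O(1)\tag{1}$$
knocks. Indeed, this changes the cost by at most $-|Y|+2g|Y|+O(1)$, and at most six more knocks in $K$ finish the rays.

**The new sequence.** Call a row $y\ge2$ *marked* if it contains an extra. Divide the rows $y\ge2$ into slices by cutting just above each marked row. Only the top row of a slice can be marked.

Process the slices from north to south. In each, take the actions of $\pi$ on its lane blocks in their original order. If the top row is marked, make two changes there.

- Replace each horizontal knock by a north knock.
- Replace each horizontal pick of a block beside an extra. Use a north knock if the block precedes its lower neighbor in $\pi$, and a vertical pick otherwise.

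Here "beside" means horizontally adjacent. The only actions that can still be obstructed are vertical picks in the bottom row. Each such block is preceded in $\pi$ by its lower neighbor. Except in the lowest slice, that neighbor is a lane block of a marked row, because $(0,y_0)$ is knocked rather than picked. Apply Lemma 4 to each slice.

**Charges.** For each marked row $y$ and each lane block $p$ in it, let row $y$ charge one unit to the vertically adjacent pair $(p,p')$ in the following cases.

- *Upper charge:* $p'$ is above $p$ and $p\prec p'$. If the row has three such pairs, omit the middle one.
- *Lower charge:* $p'$ is below $p$, $p\prec p'$, and $p$ is picked horizontally beside an extra.

Lower charges pay for the changes in top rows. Upper charges pay for Lemma 4 in all but the lowest slice. So the new sequence has at most $k_L+2$ knocks plus the number of charges. No pair is charged twice.

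Each charge is initially held by the row of $p$. *Transfer* it to the row of $p'$ if $p$ is picked horizontally and there is a face $\{p,p',e,e'\}$ in which $e$ is an extra beside $p$ and $e'\prec e$. In that case $e'\prec e\prec p\prec p'$, so $e'$ is knocked by (F2). Moreover, $e'$ is an extra unless $e'=(0,y_0)$.

Rows 1 and $y_0$ end up holding $O(1)$ charges. Every other row that holds a charge is marked. Fix such a row $y$, with $j$ extras, of which $q$ are knocked. To prove (1), we show that it holds at most $2j+q$ charges.

**Counting.** A lane block beside an extra lies in column $\pm1$. So the row holds at most two pairs going down to row $y-1$. It holds at most three pairs going up, and three only if one of them was transferred, in which case $q\ge1$. This settles the case $j\ge2$, and the case where no held pair goes down.

Assume now that the row has a single extra $e$ and holds a pair going down. The upper block of any such pair is beside $e$ and is removed after $e$. Hence $e\in Z$, and $e$ is not picked horizontally.

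If the row has three lane blocks, call them $a,b,c$ from west to east, with upper neighbors $a',b',c'$. By reflection, assume then that $e=(-2,y)$. We claim that
$$b\prec a,\qquad b\prec b',\qquad c\prec c'\tag{2}$$
cannot all hold. Otherwise $b$ is removed with its west and north neighbors present, so it is knocked east. Then $c\prec b$, and $c$ is knocked east for the same reason. Any block east of $c$ would be a second extra. So the knock of $c$ is feasible initially, contradicting $(*)$.

*Suppose $e$ is knocked.* At most one lane block beside $e$ is removed after it, because an extra in column 0 can only be knocked horizontally. So exactly one held pair goes down. If three went up, the transferred one would be the west pair, with $a'$ picked horizontally and $a'\prec a$. The other two would be upper charges of this row. Then $b\prec b'\prec a'\prec a$ and $c\prec c'$, giving (2). The row therefore holds at most $3=2j+q$ charges.

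*Suppose $e$ is picked vertically.* Then the row receives no transfers. By $(*)$, $e$ has a vertical neighbor $e'$, and $e'\prec e$. If a lane block beside $e$ is picked horizontally, any charge it places toward the row of $e'$ is transferred away. All other lane blocks place only upper charges. So each lane block of the row lies in at most one held pair. Three held pairs would consist of a lower charge at $a$ and upper charges at $b$ and $c$. Since $a$ would be picked horizontally, this again gives (2). The row therefore holds at most $2=2j+q$ charges. $\square$

### 4.4 Optimal Retrieval Solver

**Definition 3 (Scaffold).** A *scaffold of order $r$* is the union, within the grid, of $\Delta$, at most $r$ rows and at most $r$ columns. A plan lies *in* a scaffold if every block it removes does.

**Lemma 6 (Restriction to a scaffold).** *There is an absolute constant $D$ with the following property. For $1\le\lambda\le3/2$ and every retrieval plan $\pi$, there are a scaffold $W$ of order 5 and a retrieval plan $\pi'$ in $W$ with*
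$$\mathrm{cost}(\pi')\le\mathrm{cost}(\pi)-(3-2\lambda)\,|R(\pi)\setminus W|+D.$$

*Proof.* Note that $3-2\lambda=1-2g\in[0,1]$. In terms of cost, Lemma 3 saves at least $(1-2g)|Y|-O(1)$. Apply Lemma 2.

In case (a), take $W=\Delta$ and the picks given there.

In case (b), let $W$ consist of $\Delta$ and the line of the ray. Split $\pi$ as $\pi_1\pi_2$ just after the knock $(v,d)$. Replace $\pi_1$ using Lemma 3. Replace $\pi_2$ by the finishing actions of (b), which cost at most
$$|R(\pi_2)\cap\Delta|+g\le\mathrm{cost}(\pi_2)-|R(\pi_2)\setminus W|+g.$$

In case (c), let $W$ consist of $\Delta$ and the rows and columns $-2,\dots,2$. Empty the rays using Lemma 3 or, after a rotation, Lemma 5. Then finish with at most seven actions in $K$.

In all cases, stop as soon as $t$ is removed. $\square$

**Lemma 7 (Optimization in a scaffold).** *For fixed $r$ and fixed rational $\lambda\ge1$, a cheapest retrieval plan in a given scaffold of order $r$, if one exists, can be found in polynomial time.*

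*Proof.* We use the optimization version of Courcelle's theorem, due to Arnborg, Lagergren and Seese [10]. On labeled graphs of bounded treewidth, one can find in polynomial time vertex sets that satisfy a fixed monadic second-order formula and minimize a fixed linear combination of their sizes.

Form a graph on the cells of the scaffold. Join two cells if they are consecutive among the scaffold cells of a row or column, and label the edge by its direction.

To bound the treewidth, delete the at most $r^2$ cells lying on both a chosen row and a chosen column. Give a remaining cell $(x,y)$ the *level* $|x|$ if it is on a chosen row, and $|y|$ otherwise. Along a chosen line, consecutive levels differ by at most 1. In an unchosen row all levels are equal. In an unchosen column $x$, all levels are within 1 of $|x|$. Each level has $O(r+1)$ cells. Bags made of three consecutive levels and the deleted cells thus form a path decomposition of width $O(r^2+1)$.

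Label the target and the occupied cells. Also label each block with the actions that are forbidden for it because a block outside the scaffold obstructs them. A plan is described by assigning one of the six actions to each of some blocks, including $t$, such that:

- no forbidden action is used;
- every block that obstructs an assigned action is itself assigned an action;
- the obstruction relation on the assigned blocks is acyclic.

Conversely, any such assignment gives a plan of no greater cost by topological sorting. Membership in a ray is reachability along edges of one direction, so all three conditions are monadic second-order. The cost is linear in the sizes of the six action classes. $\square$

**Algorithm 1 (ScaffoldSolver, with parameter $r$).**

1. Enumerate all scaffolds of order $r$.
2. In each, compute a cheapest retrieval plan by Lemma 7.
3. Return the cheapest plan found.

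**Theorem 2 (Upper bound).** *For every fixed rational $1\le\lambda<3/2$, $\mathrm{RET}_\lambda$ is solvable in polynomial time. For $\lambda=3/2$, a plan of cost at most $\mathrm{OPT}+D$ can be found in polynomial time, and there is a polynomial-time approximation scheme (PTAS).*

*Proof.* For fixed $r$, Algorithm 1 runs in polynomial time. Apply Lemma 6 to an optimal plan $\pi$.

If $\lambda<3/2$, optimality forces $|R(\pi)\setminus W|\le D/(3-2\lambda)$. Adding one row for each of these blocks places $\pi$ in a scaffold of order
$$r=5+\lfloor D/(3-2\lambda)\rfloor.$$
With this $r$, Algorithm 1 is exact.

If $\lambda=3/2$, the choice $r=5$ gives cost at most $\mathrm{OPT}+D$. For ratio $1+\varepsilon$, also try all plans with at most $D/\varepsilon$ actions. $\square$

## 5 Results

Combining the two bounds with constant-factor algorithms gives the classification.

**Theorem 3 (Threshold).** *For fixed rational $\lambda\ge1$ and for $\lambda=\infty$, single-block retrieval has the complexity shown below. In particular, unless $\mathrm P=\mathrm{NP}$, it admits a PTAS if and only if $\lambda\le3/2$.*

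| Knock cost | Clearing all blocks [1] | Retrieving one block |
|---|---|---|
| $1\le\lambda<3/2$ | polynomial | polynomial |
| $\lambda=3/2$ | polynomial | constant additive error; PTAS |
| $3/2<\lambda<\infty$ | polynomial | APX-complete; ratio $2\lambda/3+\varepsilon$ for any fixed $\varepsilon>0$ |
| knocks only | polynomial | APX-complete; ratio 20 |

*Proof.* By Theorems 1 and 2, only the two ratios remain. For finite $\lambda>3/2$, the cost of a plan lies between 1 and $2\lambda/3$ times its cost at $\lambda=3/2$. So the PTAS of Theorem 2 gives the first ratio.

For $\mathrm{RET}_\infty$, first pick exhaustively. By (F1) this does not change the optimum $k$. If $t$ is picked we are done, so assume $k\ge1$. Every remaining block outside all faces has exactly two neighbors: with fewer it is pickable, and with more, one of its neighbors is. Call each connected component of these blocks a *piece*, and let each block in a face be a piece by itself. Once a piece loses a block, picks remove the rest of it.

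An optimal plan removes blocks from at most $16k$ pieces. To see this, assign to each knock that destroys faces their at most six blocks and the at most ten adjacent pieces. Assign to any other knock its own piece. Every removed face block belongs to a destroyed face and is counted. The first block removed from any other piece is either knocked, or picked after an adjacent face block is removed. That piece is counted too.

A ray can be emptied by repeatedly knocking its farthest block and then picking exhaustively. This uses at most one knock per piece that meets the ray. By Lemma 2, some one or two rays emptied by the optimal plan, extended by at most four cells in total, suffice to retrieve $t$. Trying all rays and all pairs of rays therefore finds a plan with at most $16k+4\le20k$ knocks. $\square$

For the action count of [1], where $\lambda=2$, retrieval can thus be approximated within $4/3+\varepsilon$. It cannot be approximated arbitrarily well unless $\mathrm P=\mathrm{NP}$.

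## 6 Discussion

When the whole table is cleared, every block in the way of a useful knock has to be removed anyway. In retrieval, removing such a block is optional, and it can serve a row and a column at once. This coupling is enough to encode independent set, with no change to the shapes or primitives of [1]. Since at most two rays are ever needed to reach one target, the coupling becomes profitable exactly when $2(\lambda-1)>1$.

*Limitations.* Exact solvability at the single value $\lambda=3/2$ remains open, because Lemma 6 then gives no bound on the number of blocks outside the scaffold. Algorithm 1 is not intended as a practical planner, and its exponent grows like $1/(3-2\lambda)$. The approximation ratios above the threshold have not been optimized. The hard instances contain empty regions, so they say nothing about fully occupied rectangles. Finally, all results concern the discrete model in which a knock always succeeds and the knocked block no longer obstructs others.
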